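# A Phase Transition in the Auxiliary Cardinality of the Binary Energy Harvesting Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity $C$ of the noiseless binary energy harvesting channel (BEHC), with a unit battery and i.i.d. Bernoulli($\eta$) arrivals, is known as a limit of $Q$-graph bounds. Both the graph and the auxiliary alphabet grow along this limit. We determine exactly when the alphabet can be kept finite in the underlying feedback-capacity expression. The equation $C(\eta)=\ln\frac1{1-\eta}$ has a unique solution $\eta_c\in(0,0.31)$. For $0<\eta<\eta_c$, a finite alphabet attains the capacity, using a policy that may depend on the time since the last 1. The smallest such alphabet grows logarithmically as $\eta\uparrow\eta_c$. At $\eta_c$, the best $K$-letter policies lose $\exp(-e^{\Theta(K)})$, and for $\eta_c<\eta<1$ they lose $e^{-\Theta(K)}$. In the latter range, the best lower bounds on $N$-node $Q$-graphs lose $e^{-\Theta(N)}$, even with arbitrarily large alphabets. In particular, no finite $Q$-graph lower bound is tight for $\eta_c\le\eta<1$. The proofs rest on an interlacing property of optimal transmission schedules.

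**Index Terms.** Cardinality bounds, channel capacity, energy harvesting, finite-state channel, $Q$-graphs, timing channel.

## I. Introduction

A transmitter that harvests its energy can only send what its battery allows. When the battery is finite, its level is a channel state that has memory, depends on past inputs, and is hidden from the receiver. Multi-letter capacity formulas for such channels are given in [5], [6].

The BEHC is the simplest model of this kind. The battery holds one unit, sending a 1 spends that unit, and the channel is noiseless. Tutuncuoglu, Ozel, Yener and Ulukus [2] rewrite it as a timing channel and obtain a single-letter capacity formula, whose auxiliary random variable (RV) has an infinite alphabet. They also give modulo coding schemes and two upper bounds.

Shemuel, Sabag and Permuter [3] study general finite-state channels with feedback and a state known causally at the encoder. They express the capacity through a sequence of auxiliary RVs. Fixing the auxiliary alphabet yields a Markov decision process (MDP), and summarizing the output history by a finite $Q$-graph [4] yields a single-letter lower bound. The MDP gives the capacity if the auxiliary RVs admit a cardinality bound, but [3] provides no such bound in general.

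For the BEHC, the same authors [1] construct convex lower and upper bounds with $N+1$ nodes and $N+1$ auxiliary letters. They prove that the gap is at most $\max_p h(p)/(Np+1)$, which is of order $(\ln N)/N$. This makes the capacity computable. It leaves open whether another graph or another auxiliary RV could converge much faster, or remove the limit altogether.

In this work, we settle this question for the auxiliary alphabet at every $\eta\in(0,1)$, and for the graph above a critical value $\eta_c$. Below $\eta_c$, we prove an explicit cardinality bound. At and above $\eta_c$, no cardinality bound exists, even if the policy uses the entire output history. Strictly above $\eta_c$, every $Q$-graph lower bound with precision $\epsilon$ needs $\Omega(\ln\frac1\epsilon)$ nodes and $\Omega(\ln\frac1\epsilon)$ letters, and these orders suffice.

The threshold reflects a competition between two tails. An unconstrained timing code of rate $C$ would use a run of length $t$ with probability about $e^{-Ct}$. The battery, on its own, forces a run longer than $t$ with probability $(1-\eta)^t$. We prove that the optimal pauses between attempts to send a 1 are bounded exactly when the second tail is strictly heavier.

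We take the timing representation from [2], and the view of the auxiliary RV as the time since the last attempt from [1, Remark 1]. The optimality condition for capacity per unit cost is classical [7]; see [9] for a recent application. Combining such a dual condition with a Bellman equation follows the approach of [8]. The new ingredients are the interlacing property, the resulting estimates on the pauses, and converses that cover all auxiliary RVs and all graphs.

Section II defines the setting, and Section III states the results. Section IV analyzes optimal schedules. Section V proves the main theorems, and Section VI concludes.

## II. Preliminaries and the Channel Model

### A. Notation

Logarithms are natural, and $[m:n]=\{m,\dots,n\}$. The binary entropy function is $h$, and it satisfies $h(x)\le2\sqrt x$. We use Pinsker's inequality in the form $2(P(F)-P'(F))^2\le D(P\|P')$ for any event $F$.

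Constants in $O$, $\Omega$ and $\Theta$ may depend on $\eta$. In statements about the limit $\eta\uparrow\eta_c$, they are absolute.

### B. The Energy Harvesting Model

The input $X_i$ and the battery state $S_{i-1}$ are binary and satisfy
$$X_i\le S_{i-1},\qquad S_i=\min\{S_{i-1}-X_i+E_i,\,1\},$$
where the arrivals $E_i$ are i.i.d. Bernoulli($\eta$). The encoder knows the state causally, and the decoder sees only $X_i$. Throughout, $0<\eta<1$, the capacity is $C=C(\eta)$, and
$$\rho\triangleq1-\eta,\qquad \lambda\triangleq\ln(1/\rho),\qquad d\triangleq C-\lambda. \tag{1}$$

### C. Finite-Alphabet Policies and $Q$-Graph Bounds

A *$K$-letter policy* consists of an alphabet $\mathcal U$ with $|\mathcal U|\le K$, a function $f$ with $f(u,0)=0$, a law for $(U_0,S_0)$, and kernels $P(u_i|u_{i-1},x^{i-1})$. The input is $X_i=f(U_i,S_{i-1})$, and the *rate* of the policy is
$$\liminf_{n\to\infty}\frac1n\sum_{i=1}^n I(U_i,U_{i-1};X_i|X^{i-1}). \tag{2}$$
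Let $R_K$ be the supremum of (2) over all $K$-letter policies. Expression (2) is the capacity expression of [3, Lemma 3], and with a fixed alphabet it is the objective of the MDP in [3, Th. 4].

A *$Q$-graph* is a finite set of nodes with an update rule $q_i=g(q_{i-1},x_i)$. Consider a kernel $P(u^+|u,q)$ on a finite alphabet that induces a unique stationary law $\pi$ on $(S,U,Q)$. It is *BCJR-invariant* if $(U^+,S^+)-Q^+-(Q,X)$ is a Markov chain under $\pi$. In that case, $I(U^+,U;X|Q)\le C$ by [3, Th. 5]. Let $G_N$ be the supremum of these lower bounds over all graphs with at most $N$ nodes, all finite alphabets and all $f$.

Start such a kernel at a node $q_0$ with $\pi(q_0)>0$, and draw $(S_0,U_0)$ from $\pi(\cdot|q_0)$. BCJR invariance gives $P(s_i,u_i|x^i)=\pi(s_i,u_i|q_i)$ by induction [3, Sec. IV-B]. Hence the bound equals the rate (2) of a policy for which $P(x_i|x^{i-1})$ depends on the past only through $q_{i-1}$. We call this a *$Q$-graph policy*.

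### D. Schedules

After a 1 is sent, let $Z\ge1$ be the number of slots until another 1 is possible, so that $P(Z>t)=\rho^t$. By [2, Th. 1], $C$ is the supremum of $I(\tilde U;T)/\mathbb ET$, where $\tilde U$ is independent of $Z$ and $T\ge Z$ is an integer function of $(\tilde U,Z)$ with finite mean.

A *schedule* is an infinite set $A=\{a_1<a_2<\cdots\}$ of positive integers, which lists the slots in which the encoder attempts to send a 1. Its output is
$$T=\min\{a\in A:a\ge Z\}.$$
With $a_0=0$, the pairs $(a_{j-1},a_j)$ are its *gaps*. A gap $(s,t)$ has *length* $t-s$ and produces the output $t$ with probability $w(s,t)\triangleq\rho^s-\rho^t$. A random schedule is *admissible* if it is independent of $Z$ and $\mathbb ET<\infty$. Then
$$C=\sup_{A\text{ admissible}}\frac{I(A;T)}{\mathbb ET}. \tag{3}$$

To verify (3), take any law with $P(T>t)\ge\rho^t$ for all $t$. Put each $t$ in $A$ independently with probability $P(T=t)/(P(T\ge t)-\rho^t)$. By induction on $t$, the output has the given law. It is therefore finite almost surely, so $A$ is infinite. Doing this conditionally on $\tilde U$ gives a Markov chain $\tilde U-A-T$, and hence $I(A;T)\ge I(\tilde U;T)$. The same construction shows that $C$ is nondecreasing in $\eta$.

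We need simple forms of two bounds from [2]. Revealing $Z$ to the decoder gives
$$I(A;T)\le H(T-Z)\le1+\ln(\mathbb ET-1/\lambda). \tag{4}$$
For the last step, add a uniform RV on $[0,1)$ to $T-Z$, compare with an exponential RV, and use $1/\eta-1/2=\frac12\coth(\lambda/2)\ge1/\lambda$. Taking $A$ to be a uniformly random residue class modulo $\lceil1/\eta\rceil$ gives
$$C\ge\tfrac\eta2\ln\tfrac1\eta>0. \tag{5}$$

## III. Main Results

The first theorem identifies the threshold.

**Theorem 1 (Critical Probability).** *There is a number $\eta_c\in(0,1-e^{-1/e}]$ such that $d>0$ for $\eta<\eta_c$, $d=0$ at $\eta_c$, and $d<0$ for $\eta>\eta_c$. Moreover, $d=\Theta(\eta_c-\eta)$ as $\eta\uparrow\eta_c$.*

The values of $C(0.2)$ and $C(0.3)$ in [1, Table I], together with the monotonicity of $C$, place $\eta_c$ between $0.22$ and $0.28$. None of our proofs uses these numerical values.

The next theorem is our main result.

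**Theorem 2 (Auxiliary Alphabet).**

*(a) If $\eta<\eta_c$, then a finite-alphabet policy has rate exactly $C$. It depends on the output history only through the time since the last 1. The least $K$ with $R_K=C$, denoted $K^*$, satisfies*
$$\frac1\lambda\ln\frac\eta d-1\;\le\;K^*\;\le\;2+\frac2\lambda\ln\frac8{\eta^3d^2}.$$
*In particular, $K^*=\Theta\big(\ln\frac1{\eta_c-\eta}\big)$ as $\eta\uparrow\eta_c$.*

*(b) If $\eta=\eta_c$, then $C-R_K=\exp(-e^{\Theta(K)})$ as $K\to\infty$.*

*(c) If $\eta_c<\eta<1$, then $C-R_K=e^{-\Theta(K)}$ as $K\to\infty$.*

Thus, the MDP of [3] is exact for some finite alphabet if and only if $\eta<\eta_c$. The converses in Theorem 2 hold for graphs of every size. The following theorem limits the graph instead, and leaves the alphabet free.

**Theorem 3 (Graph Size).**

*(a) If $\eta_c\le\eta<1$, then $G_N<C$ for every $N$.*

*(b) If $\eta_c<\eta<1$, then $C-G_N=e^{-\Theta(N)}$ as $N\to\infty$.*

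*(c) As $\eta\uparrow\eta_c$, the equality $G_N=C$ can hold only if $N=\Omega\big((\eta_c-\eta)^{-1/4}\big)$.*

**Remark 1.** The policy in Theorem 2(a) uses an unbounded counter of output zeros. We do not determine whether a finite $Q$-graph can be tight when $\eta<\eta_c$.

## IV. The Structure of Optimal Schedules

### A. Dual Formulation

The supremum in (3) is attained, as shown in Appendix A. Fix an optimal $A^*$, and let $P^*$ be the law of its output. A pair $(s,t)$ is *active* if it is a gap of $A^*$ with positive probability. Let $H_k\triangleq H(Z|Z\le k)$.

**Lemma 1.** *We have $P^*(t)>0$ for all $t\ge1$. Every $t\ge1$ ends an active gap, and every $s\ge0$ starts one. Put $\Lambda(t)\triangleq\ln P^*(t)+Ct$. There is a real sequence $\varphi$ such that, for all $0\le s<t$,*
$$\begin{aligned}\Phi(s,t)&\triangleq H_{t-s}+\mathbb E[\varphi(Z)\mid s<Z\le t],\\ \Delta(s,t)&\triangleq\Lambda(t)-\Phi(s,t)\ge0,\end{aligned}\tag{6}$$
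*and $\Delta=0$ on active gaps. Moreover, $\sum_{z\le n}P(Z=z)\varphi(z)\to-H(Z)$ along a subsequence of $n$.*

*Proof.* Let $a$ be a deterministic admissible schedule with output law $P_a$ and mean output $m_a$. Use $a$ with probability $\epsilon$ and $A^*$ otherwise, and let $P_\epsilon$ be the resulting output law. The mutual information of this mixture is at least
$$(1-\epsilon)I(A^*;T)+\epsilon D(P_a\|P_\epsilon).$$
By (3) and the optimality of $A^*$, we get $D(P_a\|P_\epsilon)\le Cm_a$. Letting $\epsilon\to0$, lower semicontinuity gives $D(P_a\|P^*)\le Cm_a$. The choice $a=\{1,2,\dots\}$ shows that $P^*$ is positive. Hence each $t$ belongs to $A^*$ with positive probability, which gives the claim about active gaps.

Define $r(s,t)\triangleq w(s,t)[\ln w(s,t)-\Lambda(t)]$. Then
$$\sum_j r(a_{j-1},a_j)=D(P_a\|P^*)-Cm_a\le0. \tag{7}$$
The average of (7) over $A^*$ is zero, so equality holds for almost every realization of $A^*$.

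Let $V(s)$ be the supremum of the part of this sum that comes after $s$, over admissible $a$ with $s\in a\cup\{0\}$. By (7), $V$ is finite and $V(0)=0$. Also,
$$V(s)\ge r(s,t)+V(t). \tag{8}$$
If $a$ attains equality in (7), then each of its tails attains $V$, since a better tail would violate (7). Therefore (8) is an equality on active gaps, and $V(a_j)\to0$ along such a schedule.

Finally, set
$$\varphi(z)\triangleq\ln P(Z=z)+\frac{V(z)-V(z-1)}{P(Z=z)}.$$
Writing $w=w(s,t)$, we obtain $\Phi(s,t)=\ln w+(V(t)-V(s))/w$. Thus $w\Delta(s,t)=V(s)-r(s,t)-V(t)$, and (6) follows from (8). The last claim follows by telescoping. ∎

### B. Interlacing

Define
$$b_k\triangleq\frac{\eta}{1-\rho^k},\qquad c_k\triangleq\frac{h(b_k)}{b_k},\qquad \xi_k\triangleq c_k-H_{k-1}\quad(k\ge2).$$
Separating the event $Z=s+1$ from the rest of a gap of length $k=t-s$ gives
$$\Phi(s,t)=b_k\big(\varphi(s+1)+c_k\big)+(1-b_k)\Phi(s+1,t), \tag{9}$$
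where the last term is absent for $k=1$. The following elementary estimates are proved in Appendix B.

**Lemma 2.** *For $k\ge1$,*
$$c_k<c_{k+1}<H(Z),\qquad H_{k+1}-H_k\ge\eta\rho^k,\qquad H(Z)-H_k\le2\rho^{k/2}/\eta.$$
*For $k\ge2$, we have $\xi_k-\xi_{k+1}\ge\eta\rho^k/2$.*

The next lemma shows that optimal schedules interlace: no active gap lies strictly inside another. It also gives the cost of violating this rule.

**Lemma 3 (Interlacing).** *The sequence $\varphi$ is increasing. If $(s,t)$ is active and $s<u<u'<t$, then*
$$\Delta(u,u')\ge\tfrac12\eta^2\rho^{\,u'-u+1}. \tag{10}$$

*Proof.* Let $(s,t)$ be active with length $k$. We have $\Phi(s,t)=\Lambda(t)$, and $\Phi(s+1,t)\le\Lambda(t)$ if $k\ge2$. Hence (9) gives
$$\Lambda(t)\le\varphi(s+1)+c_k. \tag{11}$$
If $s\ge1$, applying (9) to $\Phi(s-1,t)\le\Lambda(t)$ gives $\Lambda(t)\ge\varphi(s)+c_{k+1}$. Every $s$ starts an active gap and $c_{k+1}>c_k$, so $\varphi$ is increasing. Consequently, for any $x<y<z$,
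$$\Phi(x,z)-\Phi(x,y)\ge H_{z-x}-H_{y-x}. \tag{12}$$

We first prove (10) for $u=s+1$. Let $j=u'-s$, so that $2\le j<k$. By (11), (6) and (12), in this order,
$$\varphi(u)+c_k\ge\Lambda(t)\ge\Phi(u,t)\ge\Phi(u,u')+H_{k-1}-H_{j-1}.$$
This rearranges to $\varphi(u)+c_j-\Phi(u,u')\ge\xi_j-\xi_k$. Therefore,
$$\Delta(u,u')\overset{(a)}\ge\Phi(s,u')-\Phi(u,u')\overset{(b)}=b_j\big(\varphi(u)+c_j-\Phi(u,u')\big)\overset{(c)}\ge\tfrac12\eta^2\rho^j.$$
Step (a) uses (6), Step (b) uses (9), and Step (c) uses $b_j\ge\eta$ and Lemma 2.

In particular, when $t>s+1$, an active gap starting at $s+1$ cannot end before $t$. Replacing $(s,t)$ by such a gap and inducting on $u-s$ proves (10) in general. ∎

The dual variables also measure the suboptimality of any schedule. Let $W_t$ denote the last element of $A\cup\{0\}$ before $t$.

**Lemma 4.** *Every admissible $A$, with output law $P_T$, satisfies*
$$C\,\mathbb ET-I(A;T)=D(P_T\|P^*)+\mathbb E\Delta(W_T,T). \tag{13}$$

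*Proof.* Since $\varphi$ is increasing, the last claim of Lemma 1 gives $\mathbb E\varphi(Z)=-H(Z)$. Given $(A,T)$, the RV $Z$ has its prior law restricted to $(W_T,T]$. Hence
$$\mathbb E\Phi(W_T,T)=H(Z|A,T)-H(Z)=-H(T|A).$$
Also, $\mathbb E\Lambda(T)=C\,\mathbb ET-H(T)-D(P_T\|P^*)$. This quantity is finite because $\varphi(1)\le\Lambda(t)\le Ct$. Subtracting the two identities gives (13). ∎

### C. The Lengths of Active Gaps

Let $k(t)$ be the length of the longest active gap ending at $t$. Define
$$\mu(t)\triangleq\ln\frac{P^*(t)}{\rho^t}=\Lambda(t)-dt,\qquad B\triangleq\frac2{\eta\sqrt\rho}.$$

**Lemma 5.** *For every $t\ge1$,*
$$\mu(t)\le\lambda k(t), \tag{14}$$
$$\Lambda(t+1)-\Lambda(t)\ge\eta\rho^{k(t)}, \tag{15}$$
$$\Lambda(t)-\Lambda(t-1)\le B\rho^{k(t)/2}\quad\text{if }k(t)\ge2, \tag{16}$$
$$\rho^{1-k(t)/2}\le2\max_{0\le j<t}\sum_{i\ge1}\rho^ie^{\mu(j+i)}. \tag{17}$$

*Proof.* Put $k=k(t)$ and $s=t-k$. Under $A^*$, the event $T=t$ implies $Z>s$, which gives (14).

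By (12), $\Lambda(t+1)\ge\Phi(s,t+1)\ge\Lambda(t)+H_{k+1}-H_k$. Lemma 2 then gives (15).

For (16), we have $\Lambda(t)\le\varphi(s+1)+H(Z)$ by (11), and $\Lambda(t-1)\ge\Phi(s,t-1)\ge\varphi(s+1)+H_{k-1}$. Subtract and apply Lemma 2.

For (17), Lemma 3 shows that $A^*$ almost surely has at most one element in $[s+1:t-1]$. Split this set into two intervals, each of size at least $k/2-1$. One of them, say $[j'+1:j]$, is missed by $A^*$ with probability at least $1/2$. When it is missed, $Z>j'$ implies $T>j$. Hence
$$\sum_{i\ge1}\rho^ie^{\mu(j+i)}=\rho^{-j}P^*(T>j)\ge\tfrac12\rho^{j'-j}\ge\tfrac12\rho^{1-k/2}.\qquad∎$$

These four inequalities separate the three regimes. Let
$$M^*\triangleq\sup_tk(t),\qquad\tau_M\triangleq\inf\{t:k(t)>M\}.$$

**Lemma 6.** *For all $t\ge1$,*
$$P^*(1)e^{-Ct}\le P^*(t)\le B^2t^2e^{-t\min\{C,\lambda\}}. \tag{18}$$
*If $d\ge0$, then $\rho^{-k(t)}\le\gamma t^4$, where $\gamma$ is a continuous function of $\eta\in(0,1)$. Furthermore:*

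*(a) If $d>0$, then $\mu$ is bounded above and $\frac1\lambda\ln\frac\eta d\le M^*\le2+\frac2\lambda\ln\frac8{\eta^3d^2}$.*

*(b) If $d=0$, then $\tau_M=e^{\Theta(M)}$.*

*(c) If $d<0$, then $\tau_M=\Theta(M)$.*

*Proof.* The lower bound in (18) holds because $\Lambda$ is increasing. For the upper bound, put
$$\nu(t)\triangleq\Lambda(t)-t\max\{d,0\}\le\mu(t).$$
If $\nu(t)>\lambda$, then $t\ge k(t)\ge2$ by (14). In that case, (14) and (16) give
$$\nu(t)-\nu(t-1)\le Be^{-\nu(t)/2}-\max\{d,0\}, \tag{19}$$
and convexity of the exponential gives $e^{\nu(t)/2}\le e^{\nu(t-1)/2}+B/2$. If instead $\nu(t)\le\lambda$, then $e^{\nu(t)/2}\le B/2$. By induction, $e^{\nu(t)/2}\le Bt/2$, which proves (18). For $d\ge0$ we have $\mu=\nu$, and (17) yields $\rho^{-k(t)}\le\gamma t^4$.

Next, (14) and (15) show that, for $t<\tau_M$,
$$\lambda M\ge\mu(t)\ge\mu(1)+(t-1)(\eta\rho^M-d). \tag{20}$$

*Case $d>0$.* Since $d<1$, we have $2\ln(B/d)>\lambda$. If $t$ were the first time with $\mu(t)>2\ln(B/d)$, then (19) would give $\mu(t)<\mu(t-1)$, a contradiction. Thus $e^{\mu}\le(B/d)^2$, and (17) gives $\rho^{1-k(t)/2}\le8/(\eta^3d^2)$. This is the upper bound on $M^*$. Letting $t\to\infty$ in (20) with $M=M^*$ gives $\eta\rho^{M^*}\le d$, which is the lower bound.

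*Case $d=0$.* Inequality (20) gives $\tau_M=O(M\rho^{-M})$. In the other direction, $\gamma\tau_M^4\ge\rho^{-M}$.

*Case $d<0$.* Inequality (20) gives $\tau_M=O(M)$, and $\tau_M>M$ because $k(t)\le t$. ∎

## V. Proofs of Main Results

### A. Proof of Theorem 1 – The Critical Probability

We compare $\eta$ with $\eta'=\eta+\epsilon\eta\rho$, where $0<\epsilon\le0.01$. Primed quantities refer to $\eta'$. Let $A'$ be optimal for $\eta'$, with mean output $m'$. We first show that
$$(1+\epsilon)C\ge C'+\frac{2\ln(5/4)\,\epsilon}{(1+\epsilon)m'}. \tag{21}$$

Group the slots of the $\eta$-channel into blocks with i.i.d. lengths $\mathbf l=(l_1,l_2,\dots)$, equal to 2 with probability $\epsilon$ and to 1 otherwise. Since $(1-\epsilon)\rho+\epsilon\rho^2=1-\eta'$, the index $Z'$ of the block containing $Z$ is geometric with parameter $\eta'$.

Draw an independent bit $J\sim\text{Bernoulli}(2/5)$. In each block whose index is in $A'$, attempt in the last slot, and also in the first slot if $J=1$. The output $T$ then falls in block $T'=\min\{a\in A':a\ge Z'\}$. The event $T'\ge t$ is independent of $l_t$, so $\mathbb ET\le(1+\epsilon)m'$. Applying (3) conditionally on $\mathbf l$ gives
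$$C(1+\epsilon)m'\ge I(A',J;T|\mathbf l)\ge I(A';T'|\mathbf l)+I(J;T|A',T',\mathbf l).$$
The first term on the right is at least $I(A';T')=C'm'$, because $A'$ and $\mathbf l$ are independent.

For the second term, let $F$ be the event that $Z$ is no later than the first slot of block $T'$. Condition on a value of $(A',T',\mathbf l)$ with $l_{T'}=2$. Then $F$ has some probability $p\ge1/2$, because the law of $Z$ is decreasing. The output is the first slot of the block exactly when $F$ occurs and $J=1$. So $J$ passes through a Z-channel with mutual information $h(2p/5)-\frac25h(p)$.

This function is convex in $p$, vanishes at 0, and equals $\ln(5/4)$ at $1/2$. It is therefore at least $2p\ln(5/4)$ for $p\ge1/2$. Averaging gives
$$I(J;T|A',T',\mathbf l)\ge2\ln(5/4)\,P(F,\,l_{T'}=2).$$
The event $F\cap\{T'=t\}$ is independent of $l_t$, so $P(F,\,l_{T'}=2)=\epsilon P(F)$. Moreover, $F$ can fail only when $l_{T'}=2$, and $p\ge1/2$ then gives $1-P(F)\le\epsilon P(F)$. Thus $P(F)\ge1/(1+\epsilon)$, which proves (21). In particular, $C\le C'\le(1+\epsilon)C$, so $C$ is continuous.

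Now suppose that $d'\ge0$, and put $x=C'm'$. By (4) and $C'\ge\lambda'$, we have $x\le1+\ln((x-1)/C')$. Hence
$$C'\le(x-1)e^{1-x}\le1/e,\qquad C'^2m'\le x(x-1)e^{1-x}<0.85, \tag{22}$$
where the last function is maximized over $x>1$ at $x=(3+\sqrt5)/2$.

Substitute (22) into (21). Since $2\ln(5/4)/(1.01\cdot0.85)>0.51$ and $C'^2\ge C\lambda$, we obtain
$$C'\le C\,[1+\epsilon(1-0.51\lambda)].$$
On the other hand, $\lambda'\ge\lambda+\epsilon\eta\ge\lambda[1+\epsilon(1-0.5\lambda)]$. Dividing, and using $C'/\lambda'\ge1$ and $\epsilon\lambda\ge\eta'-\eta$, gives
$$\frac C\lambda\ge\frac{C'}{\lambda'}+\frac{\eta'-\eta}{101}. \tag{23}$$
In particular $d>0$, so the step can be repeated. By chaining small steps, (23) holds for every $\eta<\eta'$ whenever $d'\ge0$.

The set $\{\eta:d\ge0\}$ is nonempty by (5), and it is contained in $\{\lambda\le1/e\}$ by (22). By continuity it has a largest element $\eta_c$, at which $d=0$. For $\eta<\eta_c$, (23) and the monotonicity of $C$ give
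$$\lambda(\eta_c-\eta)/101\le d\le\lambda(\eta_c)-\lambda(\eta).\qquad∎$$

### B. Proof of Theorem 2 – The Auxiliary Alphabet

The proof has three steps. We reduce a policy to its behavior between consecutive 1s, construct good policies, and then bound the loss caused by a small alphabet.

An *epoch* consists of the slots after a 1, up to and including the next 1. Fix a policy and a history of positive probability that ends in a 1, and restart the clock there. Let $U_0,U_1,\dots$ be the letters that the policy generates when this history is continued by zeros. They form a Markov chain, possibly time-varying, that is independent of $Z$. The epoch length is the output $T$ of
$$A=\{t\ge1:f(U_t,1)=1\}.$$

Assume that $\mathbb ET<\infty$. Given the whole chain and the event $T\ge t$, the probability that $X_t=1$ is $\mathbb 1\{t\in A\}(1-\rho^{t-W_t})$, which is a function of $(U_t,W_t)$. Expanding $H(T)$ and $H(T|A)$ by the chain rule, we find that the epoch contributes
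$$\sum_tP(T\ge t)\,I(U_t,U_{t-1};X_t|T\ge t)=I(A;T)-\Gamma$$
to the sum in (2), where
$$\Gamma\triangleq\sum_tP(T\ge t)\,I(W_t;X_t|U_t,U_{t-1},T\ge t).$$
Thus $\Gamma$ is the price of forgetting when the last attempt was made. Define the *loss* of the epoch as $C\,\mathbb ET$ minus its contribution. By Lemma 4, the loss is a sum of three nonnegative terms:
$$\mathcal L=D(P_T\|P^*)+\mathbb E\Delta(W_T,T)+\Gamma. \tag{24}$$

**Lemma 7 (Step 1).** *Let $0\le\mathcal L_0\le1$. If every finite-mean epoch of every $K$-letter policy has loss at least $\mathcal L_0$, then $C-R_K\ge\mathcal L_0C^2/16$. The same holds for $Q$-graph policies with at most $N$ nodes and $G_N$.*

*Proof.* Take a policy of rate $R>0$ and a horizon $n$. We first arrange that the mean wait for a 1 after slot $n$ is bounded by a constant $t_0$ that does not depend on $n$.

For a $K$-letter policy, use a letter with $f(u,1)=1$ in every slot after $n$. This leaves the first $n$ terms of (2) unchanged. For a $Q$-graph policy, no change is needed. The nodes form a finite irreducible Markov chain on the support of $\pi$, and some node emits a 1 with positive probability because $R>0$.

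The all-zero histories contribute at most $\ln(n+1)$ to the first $n$ terms. Every other history belongs to an epoch that follows a 1 sent by time $n$. With $p_n=\frac1n\sum_{i\le n}P(X_i=1)$, we obtain
$$\sum_{i\le n}I(U_i,U_{i-1};X_i|X^{i-1})\le\ln(n+1)+C(n+t_0)-\mathcal L_0np_n.$$
The left side is also at most $nh(p_n)\le2n\sqrt{p_n}$. Hence $R\le C-\mathcal L_0R^2/4$. This proves the claim if $R\ge C/2$, and the claim is immediate otherwise. ∎

**Lemma 8 (Step 2).** *If all gaps of a random schedule $A$ have length at most $M$, then an $M$-letter policy has rate $I(A;T)/\mathbb ET$. This policy depends on the output history only through the time since the last 1. Moreover, $C-G_N\le e^{-\Omega(N)}$, and if $d\le0$, then $C-R_K\le e^{-\Omega(\tau_K)}$.*

*Proof.* Replace $A$ by the Markov chain $a_0,a_1,\dots$ in which each pair $(s,t)$ has the same probability of being a gap. This preserves $P_T$ and $H(T|A)$.

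As in [1], let $U\in[0:M-1]$ be the time since the last attempt, and let $f(u,s)=s\mathbb 1\{u=0\}$. In slot $t$ of an epoch, $W_t=t-1-U_{t-1}$. The policy attempts with the conditional probability that the gap starting at $W_t$ ends at $t$, given that it has not ended earlier. Where this is undefined, it attempts surely.

Start with $U_0=0$ and $S_0\sim\text{Bernoulli}(\eta)$, which amounts to one idle slot with an empty battery. The epochs are then i.i.d. with $\Gamma=0$, and the renewal-reward theorem gives the first claim.

Next, let $A_n=A^*\cup\{n,n+1,\dots\}$. Its output satisfies $T_n\le T$ and $\min\{T_n,n\}=\min\{T,n\}$. Therefore,
$$I(A_n;T_n)\ge I(A^*;\min\{T,n\})\ge I(A^*;T)-\sum_{t\ge n}P^*(t)\ln\frac1{P^*(t)}.$$
By (18), the rate of $A_n$ is at least $C-e^{-\Omega(n)}$.

The policy for $A_n$ needs only the number of zeros since the last 1, capped at $n$. This count defines a $Q$-graph with $n+1$ nodes. The posterior of $(U,S)$ is a function of the node; at node $n$, it is $U=0$ and $S\sim\text{Bernoulli}(\eta)$. Hence the policy is BCJR-invariant. Its stationary law is unique, since $(S,U,Q)=(1,0,0)$ is reachable from every state. This proves the bound on $G_N$.

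Finally, take $n=\tau_K-1$. The gaps of $A^*$ that end by time $n$ have length at most $K$. An active gap $(s,t)$ with $s<n<t$ satisfies $s\ge n-k(n)\ge n-K$, by Lemma 3. Thus all gaps of $A_n$ have length at most $K$, which proves the bound on $R_K$. ∎

**Lemma 9 (Step 3).** *If $\tau\triangleq\tau_{K+1}$ is finite, then every finite-mean epoch of every $K$-letter policy has loss at least $e^{-O(\tau)}$.*

*Proof.* We show that a nearly optimal epoch must distinguish $K+1$ possible times of the last attempt. Let $(s,\tau)$ be active with length at least $K+2$, and put $n=s+K+1<\tau$. Define
$$\zeta\triangleq\min\{P^*(1)e^{-C\tau},\ \eta^2\rho^\tau/2\}.$$
By (18), there is $n'$ with $\tau\le n'=O(\tau)$ and $P^*(T>n')\le\zeta^2/8$. We may assume that $\mathcal L\le\zeta^4/64$. By (24) and Pinsker's inequality, $P_T$ and $P^*$ then differ by at most $\zeta^2/8$ on any event.

For $u\in[s+1:n]$, let $u^+$ be the first element of $A$ after $u$. Then
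$$\begin{aligned}P(u\in A)&\ge P_T(u)\ge\zeta-\zeta^2/8,\\ \zeta^2P(u\in A,\,u^+\le n)&\le\mathbb E\Delta(W_T,T)\le\zeta^4/64,\\ \zeta\,P(u\in A,\,u^+>n')&\le P(T>n')\le\zeta^2/4.\end{aligned}$$
The last two lines use the independent event $Z=u+1$, which has probability at least $\zeta$. The second line also uses (10). Together they give
$$P(u\in A,\ n<u^+\le n')\ge\zeta/2.$$

For each such $u$, choose a letter $v_u$ for which this event and $U_n=v_u$ hold jointly with probability at least $\zeta/(2K)$. There are $K+1$ values of $u$, so two of them, $u_1\ne u_2$, share a letter $v$. The events
$$F_i=\{W_{n+1}=u_i,\ U_n=v\},\qquad i=1,2,$$
are determined by the chain up to time $n$, and each has probability at least $\zeta/(2K)$.

By pigeonholing again, there are $t\in[n+1:n']$ and letters $v',v''$ such that the event
$$F=\{t\text{ is the first element of }A\text{ after }n,\ (U_{t-1},U_t)=(v',v'')\}$$
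satisfies $P(F|U_n=v)\ge\zeta/(2K^3n')$. The Markov property and the independence of $Z$ give, for $i=1,2$,
$$P\big(T\ge t,\ W_t=u_i,\ (U_{t-1},U_t)=(v',v'')\big)\ge P(F_i\cap F)\,\rho^{u_i}\ge\frac{\zeta^3}{4K^4n'}\triangleq\omega.$$

On these two events, $X_t=0$ has conditional probability $p_i=\rho^{t-u_i}$. Let $\bar p$ be the probability that $X_t=0$ given only $T\ge t$ and the letters $(v',v'')$. Pinsker's inequality yields
$$\Gamma\ge2\omega\big[(p_1-\bar p)^2+(p_2-\bar p)^2\big]\ge\omega(p_1-p_2)^2\ge\omega\eta^2\rho^{2n'}.$$
Since $K<\tau$ and $n'=O(\tau)$, this is $e^{-O(\tau)}$. ∎

We now combine the steps, using Theorem 1 for the sign of $d$. If $d>0$, Lemma 8 applied to $A^*$ gives a policy of rate $C$ with $M^*$ letters. If $K\le M^*-2$, then $\tau_{K+1}$ is finite, and Lemmas 7 and 9 give $R_K<C$. Therefore $M^*-1\le K^*\le M^*$, and part (a) follows from Lemma 6(a) and Theorem 1.

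If $d\le0$, Lemmas 7–9 give
$$e^{-O(\tau_{K+1})}\le C-R_K\le e^{-\Omega(\tau_K)}.$$
Parts (b) and (c) follow from Lemma 6. ∎

### C. Proof of Theorem 3 – The Graph Size

Consider an epoch of a $Q$-graph policy with at most $N$ nodes. The hazard $P(T=t|T\ge t)$ is a function of the node reached after $t-1$ zeros. For $t\ge N$, this node is periodic in $t$, with some period $p\le N$. Hence $P_T(t+p)$ is a fixed multiple of $P_T(t)$ for $t\ge N$, and
$$P_T(t+1)P_T(t')-P_T(t)P_T(t'+1)=0$$
whenever $t,t'\ge N$ and $t\equiv t'\pmod p$.

Put $\delta(t)\triangleq\Lambda(t+1)-\Lambda(t)>0$. For $P^*$, the same expression equals
$$P^*(t)P^*(t')\,e^{-C}\big(e^{\delta(t)}-e^{\delta(t')}\big).$$
By (24) and Pinsker's inequality, the two expressions differ by at most $4\sqrt{\mathcal L}$. Since $C\le\ln2$, it follows that
$$8\sqrt{\mathcal L}\ge P^*(t)P^*(t')\,|\delta(t)-\delta(t')|. \tag{25}$$

*Part (a).* Let $d\le0$. Then $\delta(t)\to0$. This is clear if the increasing sequence $\Lambda$ is bounded, and it follows from (19) otherwise. By (15), $\delta(N)\ge\eta\rho^N$. For each $p\le N$, choose $t'\ge N$ with $t'\equiv N\pmod p$ and $\delta(t')\le\eta\rho^N/2$. With $t=N$, (25) bounds $\mathcal L$ below by a positive number that depends only on $\eta$ and $N$. Lemma 7 gives $G_N<C$.

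*Part (b).* If $d<0$, then (14) gives $\lambda k(t)\ge\Lambda(1)+|d|t$. By (16), $\delta(t)\le e^{-\Omega(t)}$, so we can take $t'=O(N)$ above. Inequalities (18) and (25) now give $\mathcal L\ge e^{-O(N)}$. Lemma 7 yields the lower bound on $C-G_N$, and Lemma 8 yields the upper bound.

*Part (c).* Suppose that $d>0$ and $G_N=C$. By Lemma 7, there are epochs with arbitrarily small loss, and we may assume that they share a period $p\le N$. By (25), $\delta$ is $p$-periodic from $N$ onward. Since $\mu(t)=\Lambda(t)-dt$ is bounded above, some $t\in[N:2N]$ has $\delta(t)\le d$. By (15) and Lemma 6,
$$d\ge\eta\rho^{k(t)}\ge\frac{\eta}{\gamma(2N)^4}.$$
The claim follows from $d=\Theta(\eta_c-\eta)$. ∎

## VI. Conclusion

For the noiseless unit-battery BEHC with $0<\eta<1$, the auxiliary RVs in (2) admit a cardinality bound exactly when $C>\ln\frac1{1-\eta}$. This condition defines a single threshold $\eta_c$. The loss from a finite alphabet is eventually zero below the threshold, doubly exponentially small at it, and exponentially small above it.

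Above the threshold, no choice of graph, auxiliary RV or strategy function makes $Q$-graph lower bounds converge faster than exponentially in either the number of nodes or the number of letters. It remains open whether a finite graph is tight for some $\eta<\eta_c$, and whether larger batteries have a similar threshold.

## Appendix A: Existence of an Optimal Schedule

Take admissible schedules whose ratios in (3) tend to $C>0$. By (4), their mean outputs are bounded by some $m$. Along a subsequence, their laws on $\{0,1\}^{\mathbb N}$ converge weakly to the law of a random set $A^*$.

Each output probability and each gap probability depends on finitely many coordinates, so it converges. The bounded means make the output laws tight. Hence the limiting output is finite, and $A^*$ is infinite, almost surely.

The entropies $H(T)$ also converge. Indeed, with $p=P(T\ge j)\le m/j$,
$$0\le H(T)-H(\min\{T,j\})\le p\big(1+\ln(m/p)\big),$$
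which tends to zero uniformly as $j\to\infty$. By Fatou's lemma, both $\mathbb ET$ and
$$H(T|A)=\sum_{s<t}P\big((s,t)\text{ is a gap}\big)\,w(s,t)\ln\frac1{w(s,t)}$$
are lower semicontinuous. Therefore $A^*$ is admissible and its ratio is at least $C$. ∎

## Appendix B: Proof of Lemma 2

Let $\sigma(x)=h(x)/x$ and $\theta_u=1-\rho^u$. Then $\sigma'(x)=\ln(1-x)/x^2\le-1$. Memorylessness gives $H(Z)=\sigma(\eta)$ and $H(Z)-H_k=\sigma(\theta_k)$, as in [2, Eq. (50)].

Since $c_k=\sigma(b_k)$ and $b_k$ decreases strictly to $\eta$, the first claim follows. Also,
$$H_{k+1}-H_k\ge\theta_{k+1}-\theta_k=\eta\rho^k,\qquad\sigma(\theta_k)=\frac{h(\rho^k)}{\theta_k}\le\frac{2\rho^{k/2}}\eta.$$

For the last claim, the identity $H_k=b_kc_k+(1-b_k)H_{k-1}$ gives $\xi_k=(H_k-H_{k-1})/b_k$. Integrating the derivative of $\sigma(\theta_u)$ yields
$$\xi_k=\frac\lambda\eta\int_0^1\frac{\theta_k}{\theta_{k-x}}\,\psi\big(\lambda(k-x)\big)\,dx,\qquad\psi(y)\triangleq\frac y{e^y-1}.$$
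The ratio $\theta_k/\theta_{k-x}=1+\theta_x/(e^{\lambda(k-x)}-1)$ is at least 1 and is nonincreasing in $k$.

Furthermore, $-\psi'(y)\ge e^{-y}/2$. This is equivalent to $2(y-1+e^{-y})\ge(1-e^{-y})^2$, which holds at $y=0$ and then follows by comparing derivatives. Consequently,
$$\xi_k-\xi_{k+1}\ge\frac\lambda{2\eta}\int_0^1\big(\rho^{k-x}-\rho^{k+1-x}\big)\,dx\ge\frac{\lambda\rho^k}2\ge\frac{\eta\rho^k}2.\qquad∎$$

## References

Theorem and equation numbers refer to the arXiv versions.

[1] E. Shemuel, O. Sabag, and H. Permuter, "Capacity of the binary energy harvesting channel," arXiv:2502.07566, 2025.

[2] K. Tutuncuoglu, O. Ozel, A. Yener, and S. Ulukus, "The binary energy harvesting channel with a unit-sized battery," *IEEE Trans. Inf. Theory*, 2017; arXiv:1408.6504.

[3] E. Shemuel, O. Sabag, and H. H. Permuter, "Finite-state channels with feedback and state known at the encoder," *IEEE Trans. Inf. Theory*, 2024; arXiv:2212.12886.

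[4] O. Sabag, H. H. Permuter, and H. D. Pfister, "A single-letter upper bound on the feedback capacity of unifilar finite-state channels," *IEEE Trans. Inf. Theory*, 2017; arXiv:1604.01878.

[5] W. Mao and B. Hassibi, "Capacity analysis of discrete energy harvesting channels," *IEEE Trans. Inf. Theory*, 2017; arXiv:1606.08973.

[6] D. Shaviv, P.-M. Nguyen, and A. Özgür, "Capacity of the energy harvesting channel with a finite battery," *IEEE Trans. Inf. Theory*, 2016; arXiv:1506.02024.

[7] M. Jimbo and K. Kunisawa, "An iteration method for calculating the relative capacity," *Information and Control*, vol. 43, 1979.

[8] B. Huleihel, O. Sabag, Z. Aharoni, and H. H. Permuter, "The duality upper bound for finite-state channels with feedback," arXiv:2401.05102, 2024.

[9] M. Kovačević, "Exact capacity results for sticky channels," arXiv:2607.28281, 2026.
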